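\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\RUV}{\mathcal{R}_{UV}}
\DeclareMathOperator{\E}{E}

\title{On the exact worst-case gap between the UV outer bound and the capacity region of the broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geng, Gohari, Nair and Yu showed that the UV outer bound is not tight, by finding a reversely semi-deterministic product channel on which it exceeds the sum capacity by a factor of at least $11/10$. We determine how far this bound can be from the true capacity region of a two-receiver discrete memoryless broadcast channel with private messages. (i) The worst-case ratio to the sum capacity is $4/3$, and the additive gap is at most $\frac15\log|\Xc|$, where $\frac15$ is the best constant. One explicit family of channels approaches both limits as its alphabets grow. (ii) The rate pairs achievable on every channel whose UV region contains $(a,b)$ are exactly those with $R_1\le a$, $R_2\le b$ and $R_1+R_2\le a+b-\frac{ab}{a+b}$. (iii) Among reversely semi-deterministic product channels the worst-case ratio is $5/4$. The converses rest on an entropy inequality for sparse set systems that holds for every input distribution and is preserved under products.
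\end{abstract}

\section{Introduction}
A sender $X$ transmits independent messages to two receivers $Y$ and $Z$ over a discrete memoryless broadcast channel $T(y,z|x)$. Suppose that the UV outer bound of Nair and El Gamal \cite{nae07} admits the rate pair $(a,b)$. Which rates can we be sure are achievable?

The UV bound supplies the converse for the classical families of broadcast channels, such as the more capable and the semi-deterministic ones \cite{elk11}. Geng, Gohari, Nair and Yu \cite{ggny} were the first to prove that $(a,b)$ itself need not be achievable. Their example, a product of two semi-deterministic channels, has sum capacity $8/3$ and UV sum rate at least $44/15$, for a ratio of at least $11/10$. Gohari and Nair \cite{gon22} later improved on the UV bound for general channels by introducing auxiliary receivers. With that method Gohari, Liu and Nair \cite{gln26} found the capacity of a sum of two semi-deterministic channels for which the ratio is at least $15/14$. We know of no published ratio larger than $11/10$.

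Comparing the UV bound with Marton's inner bound \cite{mar79} cannot show that the former is loose, and Marton's bound is now known to fall short of capacity \cite{hll26}. The exact characterization of the capacity region in \cite{sas26} involves auxiliary variables of unbounded cardinality. So a large gap has to be certified by a converse that is much stronger than the UV bound and can still be evaluated.

In this paper we prove such converses and answer the opening question completely. The main example is simple to describe. The sender chooses two concurrent lines in a generalized quadrangle of order $q$, and each receiver observes a uniformly random point of its own line. Each link has capacity about $2\log q$, and the UV bound asymptotically allows both links to run at full rate together. We show that the sum capacity is only $3\log q+O(\log\log q)$, and that no channel has a ratio above $4/3$.

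Our converses follow the auxiliary receiver approach of \cite{gon22}, and we split product channels as in \cite[Claim~1]{ggny}. The idea of deriving information inequalities from the mixing properties of incidence graphs appears in the work of Romashchenko and coauthors \cite{gur20,crz24,mar26}, for uniform or typical incident pairs. The new ingredients here are the channels themselves and Lemma~\ref{le:key}, an inequality that is valid for arbitrary distributions and has a form that extends to any number of channel uses.

\subsection{Preliminaries}
All alphabets are finite, logarithms are to base two, and $t^+=\max\{t,0\}$. We write $\Cc(T)$ for the private-message capacity region of $T$, defined as in \cite{elk11}. It is closed and convex, and lowering either rate of a pair in $\Cc(T)$ gives another such pair. Auxiliary variables are always conditionally independent of the outputs given the input, and $\emptyset$ denotes a constant.

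\emph{Inner bound} (Marton \cite{mar79}): For every $p(u,v,w,x)$, the region $\Cc(T)$ contains all non-negative pairs with
\begin{align}
R_1&\le I(U,W;Y),\qquad R_2\le I(V,W;Z),\nonumber\\
R_1+R_2&\le \min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).\label{eq:marton}
\end{align}

\emph{Outer bound} (UV outer bound \cite{nae07}): Let $\RUV(T)$ consist of the non-negative pairs that satisfy, for some $p(u,v,x)$,
\begin{align}
R_1&\le I(U;Y),\qquad R_2\le I(V;Z),\nonumber\\
R_1+R_2&\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}.\label{eq:uv}
\end{align}
Then $\Cc(T)\subseteq\RUV(T)$.

The largest values of $R_1+R_2$ in $\Cc(T)$ and in $\RUV(T)$ are denoted by $SR^*(T)$ and $SR_{UV}(T)$.

\begin{definition}[\cite{ggny}]
The product $T_1\times T_2$ has transition law $T_1(y_1,z_1|x_1)T_2(y_2,z_2|x_2)$. It is \emph{reversely semi-deterministic} if, after possibly exchanging the components, $Y_1$ is a function of $X_1$ and $Z_2$ is a function of $X_2$.
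\end{definition}

\subsection{Organization and summary of results}
Section~\ref{sec:loose} develops the converse and applies it to the concurrent lines channel, for which $SR_{UV}/SR^*\to4/3$ as $q\to\infty$ (Theorem~\ref{th:gq}). Section~\ref{sec:guarantee} determines the intersection of the capacity regions of all channels whose UV region contains a given pair (Theorem~\ref{th:pentagon}). It then shows that the concurrent lines channel is asymptotically extremal, both for the ratio and for the additive gap relative to $\log|\Xc|$ (Theorem~\ref{th:constants}). Section~\ref{sec:rsd} returns to the reversely semi-deterministic product channels of \cite{ggny} and proves that their worst-case ratio is $5/4$ (Theorem~\ref{th:rsd}). A random construction needed for unequal rates is given in the Appendix.

\section{The UV outer bound can be loose by a factor approaching $4/3$}
\label{sec:loose}
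We first isolate a single-letter property of a link that factorizes over products and yields a bound on the sum capacity. We then prove this property for links that output a random point of a block in a sparse set system. Finally we choose a set system on which the UV bound is large.

\subsection{Definitions and preliminary results}
\begin{definition}
Let $J$ be a fixed function of the input $X$, let $\mu\in(0,1)$, and let $\Delta\ge0$. A channel $X\to Y$ is \emph{$(\mu,\Delta)$-tied to $J$} if
\begin{equation}\label{eq:tied}
H(Y|M)-H(J|M)\ \ge\ \mu\,[H(Y)-H(J)]-\Delta
\end{equation}
for every $p(m,x)$, where $M\to X\to Y$ is a Markov chain.
\end{definition}

We will use the following identity, which holds for arbitrary random variables:
\begin{align}
H(Y_1,Y_2|M)-H(J_1,J_2|M)&=[H(Y_1|M,J_2)-H(J_1|M,J_2)]\nonumber\\
&\quad+[H(Y_2|M,Y_1)-H(J_2|M,Y_1)].\label{eq:split}
\end{align}
To verify it, add and subtract $H(Y_1,J_2|M)$ on the left.

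\begin{lemma}\label{le:fact}
If $X_i\to Y_i$ is $(\mu,\Delta_i)$-tied to $J_i$ for $i=1,2$, then the product of the two channels is $(\mu,\Delta_1+\Delta_2)$-tied to $(J_1,J_2)$.
\end{lemma}
\begin{proof}
For any $p(m,x_1,x_2)$, both $(M,J_2)\to X_1\to Y_1$ and $(M,Y_1)\to X_2\to Y_2$ are Markov chains. Apply \eqref{eq:tied} to the first channel given each value of $J_2$, and to the second channel given each value of $Y_1$. After averaging, the right side of \eqref{eq:split} is at least
\[
\mu[H(Y_1|J_2)-H(J_1|J_2)]+\mu[H(Y_2|Y_1)-H(J_2|Y_1)]-\Delta_1-\Delta_2 .
\]
By \eqref{eq:split} with $M=\emptyset$, this equals $\mu[H(Y_1,Y_2)-H(J_1,J_2)]-\Delta_1-\Delta_2$.
\end{proof}

In the next lemma $J$ acts as an auxiliary receiver in the sense of \cite{gon22}.

\begin{lemma}\label{le:converse}
Suppose that $|\Yc|,|\Zc|\le N$, that $X\to Y$ is $(\mu,\Delta_1)$-tied to $J$, and that $X\to Z$ is $(1-\mu,\Delta_2)$-tied to the same $J$. Then for every $n$, all independent $M_1,M_2$, and every $p(x^n|m_1,m_2)$,
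\begin{equation}\label{eq:nletter}
I(M_1;Y^n)+I(M_2;Z^n)\le n(\log N+\Delta_1+\Delta_2).
\end{equation}
In particular, $SR^*(T)\le\log N+\Delta_1+\Delta_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:fact} and induction, the $n$-fold links are tied to $J^n$ with parameters $(\mu,n\Delta_1)$ and $(1-\mu,n\Delta_2)$. Rearranging \eqref{eq:tied} gives
\begin{align*}
I(M_1;Y^n)&\le I(M_1;J^n)+(1-\mu)[H(Y^n)-H(J^n)]+n\Delta_1,\\
I(M_2;Z^n)&\le I(M_2;J^n)+\mu[H(Z^n)-H(J^n)]+n\Delta_2 .
\end{align*}
Independence of the messages implies $I(M_1;J^n)+I(M_2;J^n)\le I(M_1,M_2;J^n)\le H(J^n)$. The two right sides therefore add up to at most $(1-\mu)H(Y^n)+\mu H(Z^n)+n(\Delta_1+\Delta_2)$, which proves \eqref{eq:nletter}. The bound on $SR^*(T)$ follows from Fano's inequality.
\end{proof}

\subsection{An entropy inequality for sparse set systems}
An \emph{$(N,K)$-system} consists of $N\ge2$ points and a family of at most $N^2$ blocks, each block being a set of $K$ points. Blocks carry labels, so the same set may occur more than once. For a set $S$ of points and a set $L$ of blocks, let $e(S,L)$ be the number of pairs $(j,u)\in S\times L$ with $j\in u$.

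\begin{definition}
Let $\mu\in(0,1)$ and $\kappa\ge1$. An $(N,K)$-system is \emph{$(\mu,\kappa)$-sparse} if, for all $S$ and $L$,
\begin{equation}\label{eq:sparse}
e(S,L)\le\kappa\max\Big\{\frac{K|S||L|}{N},\ |S|^{\mu}(K|L|)^{1-\mu}\Big\}.
\end{equation}
For such a system we put
\begin{equation}\label{eq:Lambda}
\Lambda=\log\big(1+4\kappa(2\log N+2)^2\big).
\end{equation}
\end{definition}

Fix a $(\mu,\kappa)$-sparse system for the rest of this subsection. For a random block $U$, let
\[
g(U)=\E\min\Big\{\log\frac{K}{p(U)},\ \log N\Big\}.
\]
For a random pair $(J,U)$ with $J\in U$, define the random variables
\[
\alpha=\log\big(Kp(J|U)\big),\qquad \beta=\log\big(Np(J)\big),\qquad \rho=\log\frac1{p(U|J)}\ge0 .
\]
Bayes' rule gives $\alpha+\rho=\log\big(Kp(J)/p(U)\big)$, and hence
\begin{equation}\label{eq:g}
g(U)-H(J)=\E\min\{\alpha+\rho,\beta\}.
\end{equation}
Any real random variable $\xi$ satisfies $\xi^+\le\log(1+2^\xi)$, so by Jensen's inequality
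\begin{equation}\label{eq:jensen}
\E\xi^+\le\log(1+\E2^{\xi}).
\end{equation}
Since $J$ takes at most $N$ values we have $\E2^{-\beta}\le1$, and thus
\begin{equation}\label{eq:beta}
\E(-\beta)^+\le1 .
\end{equation}

\begin{claim}\label{cl:flag}
For every distribution of $(J,U)$ with $J\in U$,
\[
\mu\,[g(U)-H(J)]\le\E\min\{\alpha,\beta\}+\Lambda+1 .
\]
\end{claim}
\begin{proof}
Let $\xi=\min\{\mu(\alpha+\rho),\beta\}-\alpha$. On the support of $(J,U)$ we have $p(j,u)2^{-\alpha}=p(u)/K$. Therefore
\begin{equation}\label{eq:exp}
\E2^\xi\le\sum_{(j,u):\,j\in u}\min\Big\{p(j)^\mu\Big(\frac{p(u)}K\Big)^{1-\mu},\ \frac{Np(j)p(u)}K\Big\}.
\end{equation}
Let $\ell=\lceil2\log N\rceil$. Divide the points into the classes $\{j:2^{-i-1}<p(j)\le2^{-i}\}$, $0\le i<\ell$, and a last class $\{j:p(j)\le2^{-\ell}\}$. Divide the blocks in the same way according to $p(u)$. There are at most $2\log N+2$ classes of each kind. A point $j$ in a class $S$ has $p(j)\le2/|S|$, and a block $u$ in a class $L$ has $p(u)\le2/|L|$. For the last classes this holds because there are at most $N^2$ points and at most $N^2$ blocks.

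Each term of \eqref{eq:exp} with $(j,u)\in S\times L$ is thus at most $4$ divided by the maximum in \eqref{eq:sparse}. There are $e(S,L)$ such terms, so their sum is at most $4\kappa$. Summing over pairs of classes and using \eqref{eq:jensen}, we obtain $\E\xi^+\le\Lambda$.

Now $\mu\beta\le\beta+(-\beta)^+$. Also, $\min\{\mu(\alpha+\rho),\beta\}$ equals $\alpha+\xi$ and is at most $\beta$. Hence, pointwise,
\[
\mu\min\{\alpha+\rho,\beta\}\le\min\{\mu(\alpha+\rho),\beta\}+(-\beta)^+\le\min\{\alpha,\beta\}+\xi^++(-\beta)^+ .
\]
Take expectations and use \eqref{eq:g} and \eqref{eq:beta}.
\end{proof}

\begin{claim}\label{cl:output}
Let $U$ be any random block, and let $Y$ be a uniformly random point of $U$. Then
\[
g(U)-\frac{\Lambda+1}{\mu}\le H(Y)\le g(U)+1 .
\]
\end{claim}
\begin{proof}
Take $J=Y$, so that $\alpha=0$. The lower bound follows from Claim~\ref{cl:flag}, since $\min\{\alpha,\beta\}\le0$. For the upper bound, \eqref{eq:g} and \eqref{eq:beta} give $g(U)-H(Y)=\E\min\{\rho,\beta\}\ge-\E(-\beta)^+\ge-1$.
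\end{proof}

\begin{lemma}\label{le:key}
Suppose that the input $X$ determines a block $U$ of a $(\mu,\kappa)$-sparse system and a point $J\in U$. Suppose that, given $X$, the output $Y$ is uniform on $U$. Then $X\to Y$ is $(\mu,\Delta)$-tied to $J$ with $\Delta=(2\Lambda+4)/\mu$.
\end{lemma}
\begin{proof}
Fix $p(m,x)$. Define $\alpha',\beta',\rho'$ in the same way as $\alpha,\beta,\rho$, with every probability further conditioned on $M$. Apply Claim~\ref{cl:output} and \eqref{eq:g} given each value of $M$, and drop $\rho'\ge0$. This gives
\begin{equation}\label{eq:k1}
H(Y|M)-H(J|M)\ge\E\min\{\alpha',\beta'\}-\frac{\Lambda+1}\mu .
\end{equation}
Next,
\[
\min\{\alpha,\beta\}-\min\{\alpha',\beta'\}\le\max\{\alpha-\alpha',\beta-\beta'\}\le\log\Big(\frac{p(J|U)}{p(J|U,M)}+\frac{p(J)}{p(J|M)}\Big).
\]
Each of the two ratios has expectation at most one. By Jensen's inequality,
\begin{equation}\label{eq:k2}
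\E\min\{\alpha,\beta\}\le\E\min\{\alpha',\beta'\}+1 .
\end{equation}
Using Claim~\ref{cl:output}, then Claim~\ref{cl:flag}, and then \eqref{eq:k2} and \eqref{eq:k1}, we get
\begin{align*}
\mu[H(Y)-H(J)]&\le\mu[g(U)-H(J)]+1\\
&\le\E\min\{\alpha,\beta\}+\Lambda+2\\
&\le H(Y|M)-H(J|M)+\Lambda+3+\frac{\Lambda+1}\mu .
\end{align*}
The constant in the last line is at most $(2\Lambda+4)/\mu$.
\end{proof}

\subsection{The concurrent lines channel}
For $\mu=\frac12$, sparsity follows from the expander mixing lemma \cite{hlw06}. We record the form we need.

\begin{claim}\label{cl:mixing}
Suppose that an $(N,K)$-system has $N$ blocks and that every point lies in $K$ of them. Let $G$ be its point-by-block incidence matrix. If the eigenvalues of $G^{\mathsf T}G$ on the vectors with zero sum are at most $2K$, then the system is $(\frac12,3)$-sparse.
\end{claim}
\begin{proof}
Split the indicator vectors of $S$ and $L$ into their constant and zero-sum parts. The cross terms in $e(S,L)=\mathbf 1_S^{\mathsf T}G\mathbf 1_L$ vanish because $G$ has constant row and column sums. Thus $e(S,L)\le K|S||L|/N+\sqrt{2K|S||L|}$, and $1+\sqrt2<3$.
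\end{proof}

Let $q$ be a prime power, and fix a non-degenerate alternating form on $\mathbb F_q^4$. The \emph{points} of the symplectic generalized quadrangle are the one-dimensional subspaces. Its \emph{lines} are the two-dimensional subspaces on which the form vanishes. Put
\[
K=q+1,\qquad N=(q+1)(q^2+1).
\]
We use the following standard facts \cite[Chapters 1 and 3]{pat09}. There are $N$ points and $N$ lines. Each line contains $K$ points, each point lies on $K$ lines, and two distinct points lie on at most one common line. If a point $z$ is not on a line $u$, then exactly one point of $u$ shares a line with $z$.

The \emph{concurrent lines channel} $T^{\square}_q$ has as inputs the triples $X=(J,U,V)$, where $J$ is a point and $U,V$ are lines through $J$, possibly equal. Given $X$, the outputs are independent, with $Y$ uniform on $U$ and $Z$ uniform on $V$. Thus $|\Xc|=NK^2$.

\begin{theorem}\label{th:gq}
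Let $\Lambda$ be given by \eqref{eq:Lambda} with $\kappa=3$. For every prime power $q$,
\begin{equation}\label{eq:gqcap}
\log N-\frac{\log K}{K}\ \le\ SR^*(T^\square_q)\ \le\ \log N+8\Lambda+16 .
\end{equation}
As $q\to\infty$,
\[
SR^*(T^\square_q)=3\log q+O(\log\log q),\qquad SR_{UV}(T^\square_q)=4\log q+o(1).
\]
\end{theorem}
\begin{proof}
The entry of $GG^{\mathsf T}G$ at a point $z$ and a line $u$ counts the pairs $(j,v)$ such that $j\in u$ and the line $v$ contains both $j$ and $z$. If $z\notin u$, there is one such pair. If $z\in u$, there are $q+1$ pairs with $j=z$, and $q$ pairs with $j\ne z$ and $v=u$. Writing $F$ for the all-ones matrix, we have
\begin{equation}\label{eq:paths}
GG^{\mathsf T}G=F+2qG .
\end{equation}
Hence $(G^{\mathsf T}G)^2=KF+2q\,G^{\mathsf T}G$, so every eigenvalue of $G^{\mathsf T}G$ on the zero-sum vectors is $0$ or $2q$. By Claim~\ref{cl:mixing} and Lemma~\ref{le:key}, both links are $(\frac12,4\Lambda+8)$-tied to $J$. Lemma~\ref{le:converse} now gives the upper bound in \eqref{eq:gqcap}. Note that $\Lambda=O(\log\log q)$.

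For the lower bounds let $X$ be uniform, and use the lines $U$ and $V$ as auxiliary variables. Both outputs are uniform, so
\[
I(U;Y)=I(V;Z)=\log(N/K)=\log(q^2+1).
\]
Given $U$, the line $V$ equals $U$ with probability $1/K$, and it equals each of the $qK$ other lines meeting $U$ with probability $1/K^2$. Hence $I(U;V)=\log N-(2-\frac1K)\log K$. Taking $W=\emptyset$ in \eqref{eq:marton} gives the lower bound in \eqref{eq:gqcap}.

Given $U$, the variables $J$, $V$, $Z$ arise from three successive uniform choices among $K$ possibilities. By \eqref{eq:paths}, $p(z|u)$ equals $1/K^3$ for $z\notin u$ and $(2q+1)/K^3$ for $z\in u$. Therefore
\[
I(X;Z|U)=H(Z|U)-\log K=2\log K-\frac{2q+1}{K^2}\log(2q+1)=2\log q+o(1).
\]
By symmetry $I(X;Y|V)$ has the same value, and \eqref{eq:uv} yields $SR_{UV}\ge4\log q-o(1)$. In the other direction, each link has capacity $\log(N/K)$, so $SR_{UV}\le2\log(q^2+1)$.
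\end{proof}

\begin{remark}
The UVW outer bound reduces to the UV bound when there is no common message \cite{nai11}. The product outer bound of \cite{ggny} reduces to the UVW bound when one component is trivial. Theorem~\ref{th:gq} therefore shows that these two bounds can also be loose by a factor approaching $4/3$.
\end{remark}

\section{The rates guaranteed by the UV outer bound}
\label{sec:guarantee}
In this section we show that Theorem~\ref{th:gq} is asymptotically best possible, and we extend it to unequal rates. For $a,b>0$ define the pentagon
\[
\Pc(a,b)=\Big\{(R_1,R_2):\ 0\le R_1\le a,\ \ 0\le R_2\le b,\ \ R_1+R_2\le a+b-\frac{ab}{a+b}\Big\}.
\]

\subsection{An achievable region}
The direct part needs only a mixture of the two orders of superposition coding, in the spirit of randomized time-division (see \cite{ggny}).

\begin{claim}\label{cl:mix}
For every $p(u,v,x)$ and every $\theta\in[0,1]$, the region $\Cc(T)$ contains all non-negative pairs with $R_1\le I(U;Y)$, $R_2\le I(V;Z)$ and
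\begin{align*}
R_1+R_2&\le\theta\,[I(U;Y)+I(X;Z|U)]+(1-\theta)I(X;Y),\\
R_1+R_2&\le\theta\,I(X;Z)+(1-\theta)[I(V;Z)+I(X;Y|V)].
\end{align*}
\end{claim}
\begin{proof}
Let $Q$ be a Bernoulli($\theta$) variable independent of $(U,V,X)$. Apply \eqref{eq:marton} to the following auxiliaries. When $Q=1$, set $\tilde W=(Q,U)$, $\tilde U=\emptyset$, $\tilde V=X$. When $Q=0$, set $\tilde W=(Q,V)$, $\tilde U=X$, $\tilde V=\emptyset$. The bound on $R_1$ becomes $\theta I(U;Y)+(1-\theta)I(X;Y)\ge I(U;Y)$, and likewise the bound on $R_2$ is at least $I(V;Z)$. The two terms of the minimum in \eqref{eq:marton} give the two displayed constraints.
\end{proof}

\subsection{The exact guarantee}
For unequal rates we replace the quadrangle by two random set systems. Given positive integers $m_1,m_2,t$, put
\begin{gather}
K_1=2^{tm_2^2},\qquad K_2=2^{tm_1^2},\qquad D=2^{tm_1m_2},\qquad N=K_1K_2D,\nonumber\\
\mu_1=\frac{m_2}{m_1+m_2},\qquad \mu_2=\frac{m_1}{m_1+m_2}.\label{eq:params}
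\end{gather}

\begin{claim}\label{cl:random}
On a common set of $N$ points there exist an $(N,K_1)$-system and an $(N,K_2)$-system with the following properties.
\begin{enumerate}
\item Every point lies in exactly $D$ blocks of each system.
\item The $i$-th system is $(\mu_i,8\log N)$-sparse.
\item Let $J$ be a uniform point. Given $J$, let $U$ and $V$ be independent uniform blocks through $J$ from the first and the second system, respectively. Then $\E|U\cap V|\le4$.
\end{enumerate}
\end{claim}
The proof is given in the Appendix.

\begin{theorem}\label{th:pentagon}
Let $a,b>0$. If $(a,b)\in\RUV(T)$, then $\Pc(a,b)\subseteq\Cc(T)$. Conversely, for every $\epsilon>0$ there is a channel $T$ with $(a,b)\in\RUV(T)$ and $\Cc(T)\subseteq(1+\epsilon)\Pc(a,b)$. Consequently
\[
\bigcap_{T:\ (a,b)\in\RUV(T)}\Cc(T)=\Pc(a,b).
\]
\end{theorem}
\begin{proof}
Suppose that $(a,b)$ satisfies \eqref{eq:uv} for some $p(u,v,x)$. Then $I(X;Y)\ge a$ and $I(X;Z)\ge b$, so the two sum rate bounds in Claim~\ref{cl:mix} are at least $a+\theta b$ and $b+(1-\theta)a$. At $\theta=b/(a+b)$ both of these equal $a+b-\frac{ab}{a+b}$. This proves the first assertion.

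For the second assertion, use continuity to choose $a'\in(a,(1+\epsilon)a)$ and $b'\in(b,(1+\epsilon)b)$ such that $a'/b'=m_1/m_2$ for some positive integers $m_1,m_2$, and
\begin{equation}\label{eq:slack}
a'+b'-\frac{a'b'}{a'+b'}<(1+\epsilon)\Big(a+b-\frac{ab}{a+b}\Big).
\end{equation}
Take the systems of Claim~\ref{cl:random}. Let $T_t$ have as inputs the triples $(J,U,V)$, where $U$ is a block of the first system, $V$ is a block of the second, and $J\in U\cap V$. Its outputs are independent uniform points $Y\in U$ and $Z\in V$. Put
\[
a_t=\log\frac N{K_1}=tm_1(m_1+m_2),\qquad b_t=\log\frac N{K_2}=tm_2(m_1+m_2).
\]
The capacities of the two links are at most $a_t$ and $b_t$. Moreover,
\begin{equation}\label{eq:logN}
\log N=a_t+b_t-\frac{a_tb_t}{a_t+b_t}.
\end{equation}
By Lemma~\ref{le:key}, the $i$-th link is $(\mu_i,\Delta_i)$-tied to $J$, where $\Delta_i=(2\Lambda+4)/\mu_i$ and $\kappa=8\log N$ in \eqref{eq:Lambda}. With $m_1,m_2$ fixed, $\Delta_i=O(\log t)$ as $t\to\infty$. Since $\mu_1+\mu_2=1$, inequality \eqref{eq:nletter} holds for $T_t$.

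Now let $X$ be uniform, which is the distribution in part 3 of Claim~\ref{cl:random}. Both outputs are uniform, so $I(U;Y)=a_t$ and $I(V;Z)=b_t$. Also $p(v|u)=|u\cap v|/(K_1D)$, and hence $K_2/p(V|U)=N/|U\cap V|$. Apply Claim~\ref{cl:output} to the second system given each value of $U$. Since $\E\log|U\cap V|\le2$ by Jensen's inequality, we get
\[
H(Z|U)\ge\log N-\E\log|U\cap V|-\frac{\Lambda+1}{\mu_2}\ge\log N-\Delta_2 .
\]
Thus $I(X;Z|U)\ge b_t-\Delta_2$, and in the same way $I(X;Y|V)\ge a_t-\Delta_1$. For large $t$ it follows that $(a_t-\Delta_1,b_t-\Delta_2)\in\RUV(T_t)$.

It remains to rescale. Let $\eta=a'/a_t=b'/b_t$, which is less than one for large $t$. Let $T$ act as $T_t$ with probability $\eta$, and otherwise deliver an erasure symbol to both receivers. This multiplies every term of \eqref{eq:uv} by $\eta$, so $(a'-\eta\Delta_1,b'-\eta\Delta_2)\in\RUV(T)$.

In any code for $T$, the set of unerased positions is independent of the messages and the input, and both receivers see it. Condition on this set, apply \eqref{eq:nletter} to those positions, and average. By \eqref{eq:logN} and Fano's inequality, every pair in $\Cc(T)$ satisfies
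\[
R_1+R_2\le a'+b'-\frac{a'b'}{a'+b'}+\eta(\Delta_1+\Delta_2).
\]
The link capacities give $R_1\le a'$ and $R_2\le b'$. Since $\eta\Delta_i=O(t^{-1}\log t)$, the choice of $a',b'$ and \eqref{eq:slack} show that $T$ has both required properties when $t$ is large.
\end{proof}

\subsection{The largest multiplicative and additive gaps}
\begin{theorem}\label{th:constants}
Every two-receiver discrete memoryless broadcast channel satisfies
\[
\RUV(T)\subseteq\tfrac43\,\Cc(T)\qquad\text{and}\qquad SR_{UV}(T)-SR^*(T)\le\tfrac15\log|\Xc| .
\]
Neither constant can be lowered. Indeed, as $q\to\infty$ the channels $T^\square_q$ satisfy $SR_{UV}/SR^*\to\frac43$ and $(SR_{UV}-SR^*)/\log|\Xc|\to\frac15$.
\end{theorem}
\begin{proof}
The two limits follow from Theorem~\ref{th:gq}, because $\log|\Xc|=5\log q+o(1)$.

Since $\frac{ab}{a+b}\le\frac{a+b}4$, we have $\frac34(a,b)\in\Pc(a,b)$. Points of $\RUV(T)$ on the axes are achievable by point-to-point coding. So the inclusion follows from Theorem~\ref{th:pentagon}.

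For the additive bound put $s=SR_{UV}(T)$ and $\gamma=s-SR^*(T)$, and assume that $\gamma>0$. Let $p(u,v,x)$ attain $s$. The constraints \eqref{eq:uv} depend only on $p(u,x)$ and $p(v,x)$, so we may take $U\to X\to V$ to be a Markov chain. Let $\delta=I(X;Y|U)=I(X;Y)-I(U;Y)$. We bound $\gamma$ in two ways.

First, we have $I(U;X)\le H(X)-I(X;Z|U)$ and
\[
I(U;X|V)\ge I(U;Y|V)=I(X;Y|V)-I(X;Y|U,V)\ge I(X;Y|V)-\delta .
\]
The Markov chain gives $I(U;V)=I(U;X)-I(U;X|V)$. Taking $W=\emptyset$ in \eqref{eq:marton}, we obtain
\[
SR^*(T)\ge I(U;Y)+I(X;Z|U)+I(V;Z)+I(X;Y|V)-H(X)-\delta\ge2s-H(X)-\delta .
\]
That is,
\begin{equation}\label{eq:add1}
\gamma\le H(X)-s+\delta .
\end{equation}

Second, let $d_1=s-I(X;Y)$ and $d_2=s-I(X;Z)$. Both are at least $\gamma$, and so are positive. Recall that $I(U;Y)+I(V;Z)\ge s$. Claim~\ref{cl:mix} with $\theta=d_1/(d_1+d_2)$ therefore gives $SR^*(T)\ge s-\frac{d_1d_2}{d_1+d_2}$. Hence
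\begin{equation}\label{eq:add2}
4\gamma\le d_1+d_2\le2s-I(U;Y)-\delta-I(V;Z)\le s-\delta .
\end{equation}
Adding \eqref{eq:add1} and \eqref{eq:add2} yields $5\gamma\le H(X)\le\log|\Xc|$.
\end{proof}

\section{Reversely semi-deterministic product channels}
\label{sec:rsd}
We now turn to the class in which the first gap was found. Here the extremal examples come from projective planes.

\subsection{A product of two projective plane channels}
The projective plane over $\mathbb F_q$ has $N=q^2+q+1$ points and as many lines, with $K=q+1$ points on each line and $K$ lines through each point. Define the product channel $T^\triangle_q$ as follows.
\begin{itemize}
\item The first input is $X_1=(J_1,V_1)$, a point together with a line through it. The output $Y_1$ equals $J_1$, and $Z_1$ is uniform on $V_1$.
\item The second input is $X_2=(J_2,U_2)$, again a point together with a line through it. The output $Z_2$ equals $J_2$, and $Y_2$ is uniform on $U_2$.
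\end{itemize}

\begin{claim}\label{cl:plane}
Let $\Lambda$ be given by \eqref{eq:Lambda} with $\kappa=3$. For every prime power $q$,
\[
2\log N\le SR^*(T_q^\triangle)\le2\log N+8\Lambda+16,\qquad SR_{UV}(T^\triangle_q)\ge2\log N+\frac q{q+1}\log(q+1).
\]
\end{claim}
\begin{proof}
The two deterministic links alone achieve $2\log N$.

Any two distinct lines meet in exactly one point, so $G^{\mathsf T}G$ acts on the zero-sum vectors as multiplication by $q$. By Claim~\ref{cl:mixing} and Lemma~\ref{le:key}, the noisy link of component $i$ is $(\frac12,4\Lambda+8)$-tied to $J_i$. The deterministic link is trivially $(\frac12,0)$-tied to $J_i$. By Lemma~\ref{le:fact}, both links of the product are $(\frac12,4\Lambda+8)$-tied to $(J_1,J_2)$. The output alphabets have size $N^2$, so Lemma~\ref{le:converse} gives the upper bound.

For the UV bound take independent uniform inputs, and let $U=(J_1,U_2)$ and $V=(V_1,J_2)$. Then $I(U;Y)=I(V;Z)=2\log N-\log K$. Given $J_1$, the output $Z_1$ equals $J_1$ with probability $1/K$, and it equals each other point with probability $1/K^2$. Hence
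\[
I(X;Z|U)=I(X_1;Z_1|J_1)+H(J_2|U_2)=\frac qK\log K+\log K .
\]
By symmetry, both terms of the minimum in \eqref{eq:uv} equal $2\log N+\frac qK\log K$. This value is at most $I(U;Y)+I(V;Z)$, because $(N/K)^2>q^2>K$.
\end{proof}

\begin{remark}
The example of \cite{ggny}, as drawn in the corrected arXiv version, is contained in the case $q=2$. Fix a point of the Fano plane and a line $\ell$ through it. In each component keep only the four inputs whose line avoids the fixed point and whose point lies on $\ell$.
\end{remark}

\subsection{The worst-case ratio for the class}
We first note how the UV constraints split over an arbitrary product channel. Given $p(u,x_1,x_2)$, put $U_1=(U,Z_2)$ and $U_2=(U,Y_1)$. Then $U_i\to X_i\to(Y_i,Z_i)$ is a Markov chain, and
\begin{align}
I(U;Y)&\le\sum_{i=1}^2I(U_i;Y_i),\label{eq:sub1}\\
I(U;Y)+I(X;Z|U)&\le\sum_{i=1}^2\big[I(U_i;Y_i)+I(X_i;Z_i|U_i)\big].\label{eq:sub2}
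\end{align}
The first inequality follows from the chain rule. For the second, write the left side as $H(Y)-H(Z|X)-[H(Y|U)-H(Z|U)]$. The term $H(Y)$ is subadditive, the term $H(Z|X)$ is additive, and the bracket splits by \eqref{eq:split} with $Z_i$ in place of $J_i$. The same inequalities hold with the receivers exchanged, for $V_1=(V,Y_2)$ and $V_2=(V,Z_1)$.

\begin{theorem}\label{th:rsd}
Every reversely semi-deterministic product channel $T$ satisfies $\RUV(T)\subseteq\frac54\,\Cc(T)$. The constant cannot be lowered, since $SR_{UV}(T_q^\triangle)/SR^*(T_q^\triangle)\to\frac54$ as $q\to\infty$.
\end{theorem}
\begin{proof}
By Claim~\ref{cl:plane} the ratio is at least $\frac54-o(1)$, so it remains to prove the inclusion. For this it suffices to compare weighted sum rates. The class is closed under exchanging the receivers, so we need only consider $\omega R_1+R_2$ with $\omega\ge1$. Let $c$ be the maximum of this quantity over $\Cc(T)$. For $i=1,2$ define
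\begin{align*}
A_i&=\max_{p(u,x_i)}\ \omega I(U;Y_i)+I(X_i;Z_i|U),\\
B_i&=\max_{p(v,x_i)}\ (\omega-1)I(X_i;Y_i)+I(V;Z_i)+I(X_i;Y_i|V).
\end{align*}
Use \eqref{eq:sub1}, \eqref{eq:sub2}, the mirror image of \eqref{eq:sub2}, and $I(X;Y)\le I(X_1;Y_1)+I(X_2;Y_2)$. These show that every pair in $\RUV(T)$ satisfies
\[
\omega R_1+R_2\le s:=\min\{A_1+A_2,\ B_1+B_2\}.
\]
We will show that $s\le\frac54c$.

To a choice of $(U,V,W,X)$ in Marton's bound we attach the pair $(t_Y,t_Z)$, where
\[
t_Y=(\omega-1)I(U,W;Y)+I(W;Y)+I(U;Y|W)+I(V;Z|W)-I(U;V|W)
\]
and $t_Z=t_Y-I(W;Y)+I(W;Z)$. Let $\Sigma$ be the sum rate bound in \eqref{eq:marton}, and let $r=I(U,W;Y)$. The rate pair $(r,(\Sigma-r)^+)$ is achievable. This follows from \eqref{eq:marton} if $\Sigma\ge r$, since $\Sigma-r\le I(V,W;Z)$, and from point-to-point coding otherwise. Hence
\[
c\ge(\omega-1)r+\Sigma=\min\{t_Y,t_Z\}.
\]
Under independent choices for the two components, the pairs $(t_Y,t_Z)$ add. Including a time-sharing variable in $W$ produces a pair that dominates the corresponding convex combination.

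In the first component $Y_1$ is deterministic, and we use two choices.
\begin{itemize}
\item[(a)] Let $(V,X_1)$ attain $B_1$, and set $U=Y_1$, $W=\emptyset$. The resulting pair is $(B_1,B_1)$.
\item[(b)] Let $(U^*,X_1)$ attain $A_1$, and set $W=U^*$, $U=\emptyset$, $V=X_1$. The resulting pair dominates $(A_1,A_1-B_1)$, because $I(U^*;Y_1)\le I(X_1;Y_1)\le B_1$.
\end{itemize}
In the second component $Z_2$ is deterministic, and we again use two choices.
\begin{itemize}
\item[(c)] Let $(U,X_2)$ attain $A_2$, and set $V=Z_2$, $W=\emptyset$. The resulting pair is $(A_2,A_2)$.
\item[(d)] Let $(V^*,X_2)$ attain $B_2$, and set $W=V^*$, $U=X_2$, $V=\emptyset$. The resulting pair dominates $(B_2-A_2,B_2)$, because $I(V^*;Z_2)\le I(X_2;Z_2)\le A_2$.
\end{itemize}

Combining (a) with (c) gives $c\ge B_1+A_2$. Combining (b) with (c) gives a pair that dominates $(s,s-B_1)$, and combining (a) with (d) gives one that dominates $(s-A_2,s)$. If $B_1+A_2=0$, this already shows that $c\ge s$. Otherwise, time-share between these last two combinations in the proportion $A_2:B_1$. We obtain
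\[
c\ge s-\frac{A_2B_1}{A_2+B_1}\ge s-\frac{A_2+B_1}4\ge s-\frac c4 ,
\]
as required.
\end{proof}

\begin{remark}
The other class solved in \cite{ggny} consists of the reversely more capable products, where $I(X_1;Z_1)\ge I(X_1;Y_1)$ and $I(X_2;Y_2)\ge I(X_2;Z_2)$ for all input distributions. With private messages this class has no gap. Indeed, \eqref{eq:sub1}, \eqref{eq:sub2} and their mirror images show that every pair in $\RUV$ satisfies
\begin{align*}
R_1&\le I(U_1;Y_1)+I(X_2;Y_2),\qquad R_2\le I(X_1;Z_1)+I(V_2;Z_2),\\
R_1+R_2&\le I(U_1;Y_1)+I(X_1;Z_1|U_1)+I(X_2;Y_2),\\
R_1+R_2&\le I(X_1;Z_1)+I(V_2;Z_2)+I(X_2;Y_2|V_2).
\end{align*}
These are the constraints \eqref{eq:marton} for $W=(U_1,V_2)$, $U=X_2$, $V=X_1$, with $(U_1,X_1)$ and $(V_2,X_2)$ made independent.
\end{remark}

\section{Conclusion}
For two receivers with private messages, the supremum of $SR_{UV}/SR^*$ is $1$ over reversely more capable products, $5/4$ over reversely semi-deterministic products, and $4/3$ over all discrete memoryless channels. A point $(a,b)$ of the UV region guarantees the pentagon $\Pc(a,b)$ and nothing more. In particular, no outer bound can improve on the UV bound by a factor larger than $4/3$, and an argument with one deterministic auxiliary receiver approaches that factor.

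Our examples approach these constants only as the alphabets grow, and we have not optimized the error terms. We have not determined the worst case for a fixed input alphabet, nor the worst-case ratio of the auxiliary receiver bounds of \cite{gon22} to the capacity.

\appendix[Proof of Claim~\ref{cl:random}]
We use the standard union bound for edge counts in random bipartite graphs. The parameters in \eqref{eq:params} satisfy $N\ge8$ and
\begin{equation}\label{eq:balance}
D^{\mu_i}=K_i^{1-\mu_i},\qquad i=1,2 .
\end{equation}
To form the $i$-th system, take $D$ uniformly random orderings of the $N$ points, and cut each of them into consecutive blocks of length $K_i$. All $2D$ orderings are independent, and each block is labelled by its ordering and its place in that ordering. The system has $DN/K_i\le N^2$ blocks, and property 1 always holds.

\emph{Property 2.} We drop the index $i$. Fix a set $S$ of $\sigma\ge1$ points and a set $L$ of $\tau\ge1$ block labels. The blocks in $L$ occupy $K\tau$ positions in the orderings. Any $h$ specified positions all hold points of $S$ with probability at most $(\sigma/N)^h$. For
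\[
h=\big\lceil\max\{6K\sigma\tau/N,\ 4(\sigma+\tau)\log N\}\big\rceil
\]
we therefore have
\[
\Pr\big(e(S,L)\ge h\big)\le\binom{K\tau}h\Big(\frac\sigma N\Big)^h\le\Big(\frac{3K\sigma\tau}{Nh}\Big)^h\le2^{-h}\le N^{-4(\sigma+\tau)} .
\]
There are at most $N^{2(\sigma+\tau)}$ pairs $(S,L)$ of these sizes. Summing over $\sigma,\tau\ge1$ gives a total failure probability of at most $(N^2-1)^{-2}<\frac14$. Outside this event, all non-empty $S$ and $L$ satisfy
\[
e(S,L)\le\kappa\max\{K\sigma\tau/N,\ \sigma,\ \tau\},\qquad \kappa=8\log N .
\]
If the maximum is the first term, then \eqref{eq:sparse} holds. For the other two cases we use the trivial bounds $e(S,L)\le K\tau$ and $e(S,L)\le D\sigma$. If $e(S,L)\le\kappa\sigma$, then
\[
e(S,L)\le(\kappa\sigma)^\mu(K\tau)^{1-\mu}\le\kappa\,\sigma^\mu(K\tau)^{1-\mu}.
\]
If $e(S,L)\le\kappa\tau$, then by \eqref{eq:balance},
\[
e(S,L)\le(D\sigma)^\mu(\kappa\tau)^{1-\mu}\le\kappa\,\sigma^\mu(K\tau)^{1-\mu}.
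\]
Thus each system fails to be sparse with probability less than $\frac14$.

\emph{Property 3.} Fix a point $j$ and one ordering from each system, and let $U$ and $V$ be the blocks of these orderings that contain $j$. The sets $U\setminus\{j\}$ and $V\setminus\{j\}$ are independent uniform subsets of the other $N-1$ points, of sizes $K_1-1$ and $K_2-1$. So the average of $\E|U\cap V|$ over the random construction is
\[
1+\frac{(K_1-1)(K_2-1)}{N-1}\le2 .
\]
By Markov's inequality, property 3 fails with probability at most $\frac12$.

The three failure probabilities add up to less than one, so some choice of the orderings has all the stated properties. \hfill$\square$

\end{document}
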